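# Tight Regret Bounds with Probing for Fair Multi-Agent Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of fair multi-agent multi-armed bandits with probing, in the model of Xu, Liu, Mattei and Zheng. For $M$ agents, $A$ arms and $T$ rounds, the best previous rate is $\tilde O(\sqrt{MAT})$, whatever the probing budget $I$. We show that for every probing overhead function, with many arms and a long horizon, the minimax regret is $\tilde\Theta(\sqrt{(1+M\rho)AT})$. Here $\rho\in(0,1]$ is an explicit parameter of the overhead. When probes below the budget are free, no algorithm improves on $\sqrt{MAT}$ until $I$ passes $M^{3/2}$, and the dependence on $M$ disappears at $I\approx M^{5/2}$. Under linear overhead, the two thresholds are $M$ and $M^2$. The lower bounds use Bernoulli rewards, and the upper bound holds for arbitrary independent rewards in $[0,1]$. Both rest on a sharp offline bound: among $s\gg M$ probes, the least useful one is worth $\tilde\Theta(\sqrt M/s)$ in the worst case.

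## 1 Introduction

In a multi-agent multi-armed bandit (MA-MAB), a planner repeatedly assigns $M$ agents to $A$ arms with unknown rewards. A ridesharing dispatcher, for instance, sends drivers to pickup zones. Xu et al. (2025a) score each assignment by its Nash social welfare (NSW), the product of the agents' utilities. They also let the planner probe up to $I$ arms first, at the cost of a fraction of that welfare.

Their regret bound is $\tilde O(\sqrt{MAT}+MA)$, in which neither the budget nor the cost of probing appears. Yet a single probe reveals an arm's reward for all $M$ agents, so one might expect a few probes to remove the factor $\sqrt M$. We show that this takes polynomially many probes, and we find the exponents.

The obstacle is that a probe spent on learning is a probe not spent on the current assignment. The regret is governed by the cost of making room for $M$ further probes. The planner can either pay their overhead or give up $M$ probes it already uses, and our parameter $\rho$ measures the cheaper option.

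We make four contributions.

(1) Offline, every large set of $s$ probes contains one worth $\tilde O(\sqrt M/s)$. A majority construction shows that this is tight (Theorem 1).

(2) Online, for every overhead function, every algorithm has regret $\tilde\Omega(\sqrt{(1+M\rho)AT})$ (Theorem 2).

(3) An optimistic algorithm attains this rate for general reward distributions (Theorem 3).

(4) These bounds give the following rates, up to logarithmic factors, when $A$ and $T/A$ are at least a fixed polynomial in $M$ and $I$.

| Overhead | Minimax regret |
|---|---|
| Any overhead with $I\le M$ | $\sqrt{MAT}$ |
| Linear in the number of probes | $\sqrt{\min\{M,\ 1+M^2/I\}\,AT}$ |
| Zero below the budget | $\sqrt{\min\{M,\ 1+M^{5/2}/I\}\,AT}$ |

At $I=M^2$, free probes give a *larger* minimax regret than linearly priced ones, by a factor of about $M^{1/4}$. This is possible because the benchmark also probes for free.

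## 2 Related Work

Hossain, Micha and Shah (2021) and Jones, Nguyen and Nguyen (2023) study the product objective without probing, and Zhang, Deo-Campo Vuong and Luo (2024) study the geometric mean. Zuo, Zhang and Joe-Wong (2020) allow observations before play. The closest work is Xu et al. (2025a), which gives no lower bound. Its regret proof passes through an offline approximation factor. We use none of its lemmas and always compare with the exact optimum. For a related additive objective, Xu et al. (2025b) prove an $\Omega(\sqrt T)$ lower bound.

Building on Guo et al. (2021) and Agarwal, Ghuge and Nagarajan (2024), Hu and Ghuge (2026) and Zhuo and Nagarajan (2026) obtain regret $\tilde O(\sqrt{nT})$ for strongly monotone stochastic problems with $n$ independent variables. Here $n=MA$, so their rate is again $\sqrt{MAT}$. Their lower bounds concern other problems in that class.

Several of our ingredients have precedents. Bhaskara et al. (2023) offset reward variance against the gain from probing, for a learner with more probes than its benchmark. Our lower bounds use the planted-arm method of Auer et al. (2002), with low-variance arms like those of Vial et al. (2022). Theorem 1 adapts the classical square-root bound on the total influence of a monotone function, which is tight for majority (O'Donnell 2014). To replace the number of probes by the number of agents in that bound, we prove a stochastic version of a house-allocation theorem of Asinowski, Keszegh and Miltzow (2016).

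## 3 Problem Formulation

### Agents, Arms, and Rewards

In each round, every pair $(j,a)\in[M]\times[A]$ has a reward $R_{j,a}\in[0,1]$ with mean $\mu_{j,a}$ and variance $\sigma_{j,a}^2$. Rewards are independent across pairs and i.i.d. across rounds.

The planner first probes a set $S$ of at most $I$ arms and sees their rewards for all agents. It then chooses an assignment $\pi\in[0,1]^{M\times A}$ whose row and column sums are at most one. Agent $j$ pulls arm $a$ with probability $\pi_{j,a}$, and its reward is observed.

### Fairness Objective: Nash Social Welfare

Let $X^S$ be the matrix with entries $R_{j,a}$ for $a\in S$ and $\mu_{j,a}$ otherwise. Define
$$\mathrm{NSW}(X,\pi)=\prod_j\sum_a\pi_{j,a}X_{j,a},\qquad F(X)=\max_\pi \mathrm{NSW}(X,\pi),\qquad V(S)=\mathbb E F(X^S).$$
The function $F$ is non-decreasing in each entry. Changing every entry by at most $\gamma$ changes $F$ by at most $M\gamma$.

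### Probing Overhead

The known overhead $\alpha$ is non-decreasing, with $\alpha(0)=0$ and $\alpha(s)=1$ for $s\ge I$. Write $\beta=1-\alpha$. A round earns $\beta(|S|)\,\mathrm{NSW}(X^S,\pi)$. Define
$$\rho_s=\min\Bigl\{\alpha(s+M)-\alpha(s),\ \beta(s)\frac{M^{3/2}}{s}\Bigr\},\qquad \rho=\max_{0\le s<I}\beta(s)\rho_s ,$$
where the second term of $\rho_0$ is infinite. Direct substitution gives three examples:

- If $I\le M$, then $\rho=1$.
- If $\alpha(s)=s/I$ for $s\le I$, then $\rho=\min\{1,M/I\}$.
- If $\alpha(s)=0$ for $s<I$, and $I>M$, then $\rho=\min\{1,M^{3/2}/(I-M)\}$.

### Regret and Performance Measure

Let $S^*$ attain $\mathrm{OPT}=\max_S\beta(|S|)V(S)$. The regret $\mathrm{Reg}$ is $T\cdot\mathrm{OPT}$ minus the expected total earnings. The minimax regret $\mathrm{Reg}^*$ is the infimum over algorithms of the supremum over reward distributions.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We set $L=\lceil10\ln(2MAIT)\rceil$, and offline one may take $T=1$. The symbols $\lesssim$, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide fixed powers of $L$.

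## 4 The Offline Setting

All proofs are in the Appendix.

### Structure of Optimal Assignments

**Lemma 1 (Basic properties).**
(a) For every $X$, some maximizer of $\mathrm{NSW}(X,\cdot)$ uses at most $2M$ arms.
(b) For fixed $\pi$, replacing columns of means by fresh reward draws preserves the expected NSW.

The arms that are used depend on the whole matrix. The next lemma finds a small set of candidates by testing each entry on its own.

**Lemma 2 (Few active arms).** For every $S$, there is a rule that declares each entry of $X^S$ *active* or not, using only its position and value, with the following properties.

(a) If $p_a$ is the probability that column $a$ has an active entry, then $\sum_a p_a\le ML^2$.

(b) With probability at least $1-M2^{-L}$, zeroing all inactive entries leaves $F(X^S)$ unchanged.

### The Value of the Least Useful Probe

**Theorem 1.**
(a) If $|S|\ge4ML^2$, then some $a\in S$ satisfies
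$$V(S)-V(S\setminus\{a\})\le 3L\sqrt M/|S|.$$

(b) There is $c_0>0$ such that, for all $M\ge4$ and $s\ge1$, some Bernoulli instance has the following properties. It has at most $M/2$ agents. Its arms are a set $S_0$ of size $s$, together with fewer deterministic arms than agents. It satisfies $V(S_0)\ge c_0$ and
$$V(S)\le V(S_0)\exp\Bigl(-c_0\frac{\sqrt{\min\{s,M\}}}{s}\,|S_0\setminus S|\Bigr)\quad\text{for all }S\subseteq S_0.$$

Part (a) limits what additional probes could achieve even if they were free.

**Lemma 3 (Value of extra probes).** We have $M/(4(M+I))\le\rho\le1$. If $Q$ is disjoint from $S$, $|Q|=ML^2$ and $\beta=\beta(|S|)$, then
$$\beta\,\bigl(\beta V(S\cup Q)-\mathrm{OPT}\bigr)\le24L^5\rho .$$

### Near-Optimal Policies Have Low Variance

Suppose a policy relies on a noisy arm that has many substitutes. Probing the substitutes would then be valuable, and Lemma 3 bounds that value.

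To state this, fix $S$ with $|S|\le I$, and a rule $\pi$ that depends on the probed rewards and always uses at most $2M$ arms. Write $\beta=\beta(|S|)$ and
$$\varepsilon=\mathrm{OPT}-\beta\,\mathbb E\,\mathrm{NSW}(X^S,\pi),\qquad u_j=\sum_a\pi_{j,a}X^S_{j,a},\qquad w_j=\prod_{i\ne j}u_i .$$
For $a\in S$, let $v_a=\mathbb E\,(F(X')-F(X^S))_+$, where $X'$ is $X^S$ with column $a$ redrawn.

**Lemma 4 (Low variance).** Every instance has a set $\mathcal E$ of at most $ML(I+9M^2L^2)$ arms such that the following holds for all such $(S,\pi)$. Put
$$Y=\mathbb E\sum_j w_j\sum_{a\notin S\cup\mathcal E}\pi_{j,a}\sigma^2_{j,a}.$$
Then $\beta^2Y\le50L^5\rho+2\varepsilon$, and $\beta^2v_a\le50L^5\rho+2\varepsilon$ for every $a\in S\setminus\mathcal E$.

## 5 The Online Setting

Our algorithm uses neither $\rho$ nor $\mathcal E$.

**1. Warm start.** Probe each arm once, over $A$ rounds.

**2. Estimates.** Let $N_{j,a}$ count all past observations of $(j,a)$, with empirical mean $\hat\mu_{j,a}$ and empirical variance $\hat\sigma_{j,a}^2$. Set
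$$U_{j,a}=\min\Bigl\{1,\ \hat\mu_{j,a}+\sqrt{2\hat\sigma^2_{j,a}L/N_{j,a}}+3L/N_{j,a}\Bigr\}.$$
Let $X^{S,U}$ be $X^S$ with $U$ in place of $\mu$.

Let $n_a$ be the number of past probes of $a$, rounded down to a power of two. Let $\hat{\mathbb E}$ denote expectation when each probed column is drawn independently and uniformly from its first $n_a$ probe results. Put
$$x(S)=\sum_{a\in S}1/n_a,\qquad \Lambda=(I+M^2)L^2.$$

**3. Main loop.** Let $C_0$ be a large absolute constant. In each remaining round:

a. Probe a set $S$ with $|S|\le I$ that maximizes
$$\beta(|S|)\Bigl[\hat{\mathbb E}F(X^{S,U})+C_0\bigl(L\sqrt{x(S)}+\Lambda x(S)\bigr)\Bigr].$$

b. Play a maximizer of $\mathrm{NSW}(X^{S,U},\cdot)$ that uses at most $2M$ arms.

c. Update the estimates.

## 6 Analysis

### Concentration of Reward Estimates

**Lemma 5.** Suppose $T\ge(I+M^2)A$. With probability at least $1-C/T$, the following hold in every round of the main loop, for all $j$, $a$ and $|S|\le I$:

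(i) $0\le U_{j,a}-\mu_{j,a}\le C\bigl(\sqrt{\sigma_{j,a}^2L/N_{j,a}}+L/N_{j,a}\bigr)$.

(ii) $\hat{\mathbb E}F(X^{S^*})\ge V(S^*)-C\bigl(L\sqrt{x(S^*)}+\Lambda x(S^*)\bigr)$.

(iii) $\hat{\mathbb E}F(X^S)\le V(S)+CL^2\bigl(\sqrt{\sum_{a\in S}(1+Mv_a)/n_a}+\Lambda x(S)\bigr)$.

(iv) $\hat{\mathbb E}[F(X^{S,U})-F(X^S)]\le2\,\mathbb E[F(X^{S,U})-F(X^S)]+C\Lambda x(S)$, with $U$ held fixed.

In (iii), the factor $M$ multiplies only $v_a$, which Lemma 4 controls. This is what allows a rate below $\sqrt{MAT}$.

### Main Regret Guarantees

**Theorem 2 (Lower bound).** Let $\alpha$ be any overhead function and let $T\ge C(M+I)^3A$. Even for Bernoulli rewards:

(a) If $M\ge4$ and $A\ge2(M+I)$, then $\mathrm{Reg}^*\ge c\sqrt{M\rho AT}$.

(b) If $A\ge C(M+I)^2$, then $\mathrm{Reg}^*\ge c\sqrt{AT}/\ln^{10}(2I)$.

In (a), the instance of Theorem 1(b) makes every diverted probe expensive. The remaining agents face arms whose noise is just too small to be worth probing.

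**Theorem 3 (Upper bound).** For all parameters and all reward distributions, the algorithm of Section 5 satisfies
$$\mathrm{Reg}\lesssim\sqrt{(1+M\rho)AT}+\sqrt{\min\{MA,\ M^2(I+M^2)\}\,T}+(I+M^2)A .$$

**Corollary.** If $A\ge C(M+I)^4$ and $T\ge C(M+I)^4A$, then for every overhead function,
$$\mathrm{Reg}^*=\tilde\Theta\bigl(\sqrt{(1+M\rho)AT}\bigr).$$

Indeed, the last two terms of Theorem 3 are then $O(\sqrt{AT})$, and Theorem 2(b) alone covers $M<4$. When $\rho$ is bounded below, the bounds already match under the weaker hypotheses of Theorem 2(a). This includes free probes with $I\le M^{3/2}$.

## 7 Conclusion

With many arms and a long horizon, the rate $\sqrt{MAT}$ can be multiplied by $\sqrt{\rho+1/M}$ and by nothing smaller, up to logarithms. The upper bound is statistical: our algorithm searches over all probing sets, and we make no claim about its running time. We do not determine the minimax rate for short horizons or few arms, in particular for $A<M$.

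## References

Agarwal, A.; Ghuge, R.; Nagarajan, V. 2024. Semi-bandit learning for monotone stochastic optimization. *FOCS*.

Asinowski, A.; Keszegh, B.; Miltzow, T. 2016. Counting houses of Pareto optimal matchings in the house allocation problem. *Discrete Math.* arXiv:1401.5354.

Audibert, J.-Y.; Munos, R.; Szepesvári, C. 2009. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theor. Comput. Sci.*

Auer, P.; Cesa-Bianchi, N.; Freund, Y.; Schapire, R. 2002. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*

Bhaskara, A.; Gollapudi, S.; Im, S.; Kollias, K.; Munagala, K. 2023. Online learning and bandits with queried hints. *ITCS*.

Dubhashi, D.; Ranjan, D. 1998. Balls and bins: A study in negative dependence. *Random Struct. Algorithms*.

Guo, C.; Huang, Z.; Tang, Z. G.; Zhang, X. 2021. Generalizing complex hypotheses on product distributions. *COLT*.

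Hoeffding, W. 1956. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA*.

Hossain, S.; Micha, E.; Shah, N. 2021. Fair algorithms for multi-agent multi-armed bandits. *NeurIPS*.

Hu, T.; Ghuge, R. 2026. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.

Jones, M.; Nguyen, H.; Nguyen, T. 2023. An efficient algorithm for fair multi-agent multi-armed bandit with low regret. *AAAI*.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Vial, D.; Sanghavi, S.; Shakkottai, S.; Srikant, R. 2022. Minimax regret for cascading bandits. *NeurIPS*.

Xu, T.; Liu, J.; Mattei, N.; Zheng, Z. 2025a. Fair algorithms with probing for multi-agent multi-armed bandits. arXiv:2506.14988.

Xu, T.; Chen, Y.; Li, H.; Bian, Z.; Dall'Anese, E.; Zheng, Z. 2025b. Online learning with probing for sequential user-centric selection. arXiv:2507.20112.

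Zhang, M.; Deo-Campo Vuong, R.; Luo, H. 2024. No-regret learning for fair multi-agent social welfare optimization. arXiv:2405.20678.

Zhuo, Z.; Nagarajan, V. 2026. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446.

Zuo, J.; Zhang, X.; Joe-Wong, C. 2020. Observe before play: Multi-armed bandit with pre-observations. *AAAI*.

# Appendix

## A Offline Setting

### Proof of Lemma 1

(a) Take a maximizer, and call an arm full if its column sums to one. While some agent uses two non-full arms, shift its mass from the worse to the better, until the better fills or the worse is dropped. Full arms stay full and the support never grows, so the process ends. There are then at most $M$ full arms, and each agent uses at most one other arm.

(b) Each factor of the product is linear in one row, and the rows are independent. ∎

### Proof of Lemma 2

**Step 1: Serial dictatorships.** Agent $j$ ranks arms by the key $(X^S_{j,a},a)$, ordered lexicographically. Having no arm has key $-\infty$. In a serial dictatorship on $B\subseteq[A]$, the agents in some order each take their best remaining arm of $B$. Every Pareto optimal matching arises in this way.

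Call an arm *reachable* in $B$ if it is taken under some order. Asinowski, Keszegh and Miltzow (2016, Theorem 2 and Lemma 7) prove that, for any strict preferences, at most $M(1+\ln M)$ arms are reachable.

Let $\mathrm{low}_j(B)$ be the smallest key that $j$ receives over all orders. We need three facts.

1. $\mathrm{low}_j(B)$ is non-decreasing in $B$. For a fixed order and $B\subseteq B'$, induction shows that the arms remaining from $B$ are always among those remaining from $B'$.
2. If $a\notin B$ and $j$'s key for $a$ exceeds $\mathrm{low}_j(B)$, then $a$ is reachable in $B\cup\{a\}$. Use the order attaining $\mathrm{low}_j(B)$. The two runs agree until $a$ is taken, which happens by $j$'s turn.
3. Some optimal assignment gives each $j$ only arms with key at least $\mathrm{low}_j([A])$. Write an optimum as a convex combination of partial matchings, and replace each by a Pareto optimal matching that weakly dominates it.

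**Step 2: The rule.** Let $B$ contain each arm independently with probability $1/L$. Let $\theta_j$ be a median of $\mathrm{low}_j(B)$, over both $B$ and the rewards:
$$\Pr[\mathrm{low}_j(B)<\theta_j]\le\tfrac12\le\Pr[\mathrm{low}_j(B)\le\theta_j].$$
Entry $(j,a)$ is active if its key is at least $\theta_j$.

**Step 3: Part (a).** Condition on $a\in B$ and on column $a$, and suppose entry $(j,a)$ is active. The variable $\mathrm{low}_j(B\setminus\{a\})$ is independent of this conditioning. By Fact 1, it is at most $\theta_j$ with probability at least $1/2$. Keys of different arms are distinct, so Fact 2 then makes $a$ reachable in $B$. Hence $\sum_a p_a/(2L)\le M(1+\ln M)$, which gives (a).

**Step 4: Part (b).** Place the arms independently and uniformly into parts $B_1,\dots,B_L$. For a fixed set $B'$, let $\psi(B')=\Pr[\mathrm{low}_j(B')<\theta_j]$. This is non-increasing in $B'$. Given the partition, the parts have independent rewards, so
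$$\Pr[\mathrm{low}_j([A])<\theta_j]\le\mathbb E\prod_{i}\psi(B_i)\le\prod_i\mathbb E\psi(B_i)\le2^{-L}.$$
The middle step holds because balls-in-bins indicators are negatively associated (Dubhashi and Ranjan 1998). A union bound over $j$ and Fact 3 finish the proof. ∎

We call an arm *heavy* if $p_a>1/2$ and *light* otherwise. There are at most $2ML^2$ heavy arms. By independence, a light column has at most $-\ln(1-p_a)\le2p_a$ active entries in expectation.

### Proof of Theorem 1(a)

Let $g$ be the value of $F$ after zeroing the inactive entries of $X^S$. Let $\chi_a$ indicate that column $a$ has an active entry. For light $a\in S$, put $\Delta_a=\mathbb Eg-\mathbb E[g\mid\chi_a=0]\ge0$. Since $\mathrm{Cov}(g,\chi_a)=(1-p_a)\Delta_a$, summing over these arms gives
$$\sum_a\Delta_a\le2\,\mathrm{Cov}\Bigl(g,\sum_a\chi_a\Bigr)\le\sqrt{\sum_ap_a}\le L\sqrt M .$$
Here we used $\mathrm{Var}\,g\le1/4$ and the independence of the $\chi_a$.

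At least half of $S$ is light, so some $\Delta_a\le2L\sqrt M/|S|$. Leaving $a$ unprobed is at least as good as zeroing its column. Thus
$$V(S\setminus\{a\})\ge\mathbb Eg-\Delta_a\ge V(S)-M2^{-L}-\Delta_a,$$
and $M2^{-L}\le1/|S|$. ∎

### Proof of Theorem 1(b)

**Step 1: Construction.** Let $m$ be the largest element of $\{1,8,16,24,\dots\}$ not exceeding $\min\{s,M/2-1\}$. Then $m\ge\min\{s,M\}/32$. Put $k=\lfloor m/8\rfloor+1$ and $h=m+1-k\ge1$.

There are $m+1$ agents, and $h$ arms that pay $1$ to all of them. Divide $S_0$ as evenly as possible among the first $m$ agents. If agent $j$ owns $s_j\le2s/m$ arms, each pays $j$ a Bernoulli$(q_j)$ reward, where $(1-q_j)^{s_j}=7/8$. These arms pay other agents zero. Note that $q_j\le1/8$.

Given $S\subseteq S_0$, an agent *succeeds* if one of its own probed arms pays $1$. Let $N$ count the successful agents, and let $W(S)=\Pr[N\ge k]$. If $N\ge k$, then $F=1$. Otherwise the $h+k-N$ unsuccessful agents have total utility at most $h+(k-N)/8$. Since $u\le e^{u-1}$,
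$$W(S)\le V(S)\le\mathbb E\,e^{-\frac78(k-N)_+}.\tag{1}$$
In particular, $V(S_0)\ge W(S_0)=\Pr[\mathrm{Bin}(m,1/8)\ge k]\ge c$.

**Step 2: Comparing $V$ with $W$.** Let agent $j$ own $a\in S_0\setminus S$, and let $\pi$ be optimal for $X^S$. Let $\Omega$ be the event that $j$ is unsuccessful and $N=k-1$. Then $W(S\cup\{a\})-W(S)=q_j\Pr[\Omega]$.

On $\Omega$, equal sharing gives $F(X^S)\ge(h/(h+1))^{h+1}\ge1/4$. So $j$ has utility at least $1/4$, which forces $\pi_{j,a}\le6/7$.

If moreover $R_{j,a}=1$, keeping $\pi$ gives the $h+1$ previously unsuccessful agents total utility at most $h+\frac67+\frac1{56}=h+\frac78$. Its NSW is thus at most $e^{-1/8}<8/9$, whereas reassigning achieves $1$. On all other outcomes we may keep $\pi$. By Lemma 1(b),
$$V(S\cup\{a\})-V(S)\ge q_j\Pr[\Omega]/9.$$
Adding the missing arms one at a time yields
$$V(S_0)-V(S)\ge\tfrac19\bigl(W(S_0)-W(S)\bigr).\tag{2}$$

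**Step 3: The threshold is sharp.** An agent with $i_j$ unprobed arms succeeds with probability $1-(7/8)^{1-i_j/s_j}\le\frac18-\frac{i_j}{9s_j}$. Hence
$$\mathbb EN=m/8-z\sqrt m,\qquad\text{where } z\ge\sqrt m\,|S_0\setminus S|/(18s).$$

Let $b(q)=\Pr[\mathrm{Bin}(m,q)\ge k]$. Hoeffding (1956, Theorem 4) shows that a sum $N$ of $m$ independent indicators satisfies $\Pr[N\ge k]\le b(\mathbb EN/m)$ whenever $k-1\ge\mathbb EN$. This applies for $m\ge8$, and for $m=1$ the inequality is an equality.

The function $b$ is the distribution function of a log-concave Beta density, so it is log-concave. Stirling's formula gives
$$b'(1/8)=m\Pr[\mathrm{Bin}(m-1,1/8)=k-1]\ge c\sqrt m.$$
The tangent to $\ln b$ at $1/8$ therefore gives $W(S)\le W(S_0)e^{-cz}$.

Separately, split (1) according to whether $k-N\le z\sqrt m/2$. Hoeffding's inequality gives
$$V(S)\le e^{-z^2/2}+e^{-7z/16}\le3e^{-z/3}.$$
This is at most $V(S_0)e^{-z/6}$ once $z$ exceeds an absolute constant $z_0$. For $z\le z_0$, inequality (2) gives $V(S_0)-V(S)\ge cz$. In both cases $V(S)\le V(S_0)e^{-cz}$. ∎

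### Proof of Lemma 3

Clearly $\rho\le1$. There are at most $(M+I)/M$ values $s\in\{0,M,2M,\dots\}$ with $\alpha(s)\le1/2$, and their increments $\alpha(s+M)-\alpha(s)$ sum to more than $1/2$. One of them therefore has $\rho_s\ge M/(2(M+I))$ and $\beta(s)\ge1/2$. This proves the lower bound on $\rho$.

Now let $s=|S|$ and assume $\beta>0$. Put
$$D=\alpha(s+ML^2)-\alpha(s)\le\beta,\qquad d=\min\{D,\ \beta M^{3/2}/s\}.$$
Since $(\beta-D)V(S\cup Q)\le\mathrm{OPT}$, we have $\beta V(S\cup Q)-\mathrm{OPT}\le D$.

If $s\ge4ML^2$, apply Theorem 1(a) $ML^2$ times to shrink $S\cup Q$ to size $s$. This bounds the same difference by $3L^3\beta M^{3/2}/s$, a bound that is trivial for smaller $s$. So the difference is at most $3L^3d$.

It remains to show $\beta d\le8L^2\rho$. Consider the points $s'=s+iM$ with $0\le i<L^2$ and $\beta(s')\ge\beta-D/2$. Their increments sum to at least $D/2$, so one has increment at least $D/(2L^2)$. This point has $\beta(s')\ge\beta/2$ and $s'\le2\max\{s,ML^2\}$. Therefore $\rho_{s'}\ge d/(4L^2)$, and $\rho\ge\beta d/(8L^2)$. ∎

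### Proof of Lemma 4

**Step 1: Substitutes.** For each agent $j$ and each $i\in[L]$, list the $I+9M^2L^2$ arms with the largest quantile
$$\sup\{y:\Pr[R_{j,a}\ge y]\ge2^{-i}\}.$$
List all arms if there are fewer. Let $\mathcal E$ be the union of the lists. If $\mathcal E=[A]$, there is nothing to prove.

Otherwise pick $L$ arms from each list, one at a time, each uniformly among the listed arms that are outside $S$ and not yet picked. Let $Q_j$ be the picks for agent $j$ and $Q=\bigcup_jQ_j$, so $|Q|=ML^2$. Each pick has at least $8M^2L^2$ choices. Hence $Q$ misses any fixed set of at most $4M$ arms with probability at least $1/2$.

Let $Z_j=\max_{b\in Q_j}R_{j,b}$. For every outcome of $Q$, every $a\notin\mathcal E$ and every $y$,
$$\Pr[Z_j\ge y]\ge\Pr[R_{j,a}\ge y]-2^{-L}.\tag{3}$$
To see this, suppose $\Pr[R_{j,a}\ge y]\in[2^{-i},2^{1-i}]$ with $i\in[L]$. Each pick from list $(j,i)$ reaches $y$ with probability at least $2^{-i}$, and $1-(1-2^{-i})^L\ge2^{1-i}-2^{-L}$.

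Write $V^+=\mathbb E_QV(S\cup Q)$.

**Step 2: Probed arms.** Let $a\in S\setminus\mathcal E$. Form $X^+$ by appending to $X^S$ an independent copy of column $a$. Then $v_a\le\mathbb E[F(X^+)-F(X^S)]$.

By (3) and a quantile coupling in each row, we can arrange that every $Z_j$ is at least the $j$-th entry of the copy, except with probability $M2^{-L}$. The matrix $X^+$ remains independent of $Q$.

Take optimal assignments for $X^S$ and $X^+$ that use at most $2M$ arms each.

- If $Q$ meets the first, keep that assignment. Its expected NSW given $X^S$ and $Q$ is $F(X^S)$, by Lemma 1(b).
- If $Q$ misses the first, then $F(X^{S\cup Q})\ge F(X^S)$ pointwise.
- If $Q$ misses both and the coupling succeeds, each agent $j$ can move its share of the copy to its best arm in $Q_j$. Then $F(X^{S\cup Q})\ge F(X^+)$.

Together these give $V^+\ge V(S)+v_a/2-M2^{-L}$.

**Step 3: Unprobed arms.** If $Q$ meets the arms used by $\pi$, keep $\pi$. Otherwise, for each $a\notin S\cup\mathcal E$ with $Z_j>\mu_{j,a}$, move the mass $\pi_{j,a}$ to $j$'s best arm in $Q_j$. This is feasible because the sets $Q_j$ are disjoint. By (3),
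$$\mathbb E(Z_j-\mu_{j,a})_+\ge\mathbb E(R_{j,a}-\mu_{j,a})_+-2^{-L}\ge\sigma_{j,a}^2-2^{-L},$$
where the last step uses $\sigma^2=\mathbb E[R(R-\mu)]\le\mathbb E(R-\mu)_+$.

Given $X^S$ and $Q$, the agents' gains are independent, with means $d_j\ge0$. Since $\prod_j(u_j+d_j)\ge\prod_ju_j+\sum_jw_jd_j$, we get
$$V^+\ge\mathbb E\,\mathrm{NSW}(X^S,\pi)+Y/2-M2^{-L}.$$

**Step 4: Conclusion.** Lemma 3 gives $\beta^2\bigl(V^+-\mathbb E\,\mathrm{NSW}(X^S,\pi)\bigr)\le24L^5\rho+\varepsilon$ and $M2^{-L}\le\rho$. As $V(S)\ge\mathbb E\,\mathrm{NSW}(X^S,\pi)$, Steps 2 and 3 prove both claims. ∎

## B Online Setting

Both lower bounds use the following standard estimate.

**Lemma 6 (Searching for a planted source).** Among $B$ Bernoulli sources, a uniformly random one $a^*$ has mean $q'$, and the others have mean $q$. A procedure adaptively draws $N$ samples and outputs $\omega\in[0,1]^B$. Suppose $\sum_a\omega_a\le b$ whenever $N\le n$. Then
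$$\mathbb E\,\omega_{a^*}\le\Pr[N>n]+\frac bB+\sqrt{\frac{n\,\mathrm{kl}(q,q')}{2B}},\qquad \mathrm{kl}(q,q')\le\frac{(q-q')^2}{q'(1-q')}.$$

*Proof.* Stop and output zero if more than $n$ samples are requested. This loses at most $\Pr[N>n]$. Let $\mathbb E_0$ refer to the case where all means are $q$, and let $N_a$ count the samples of source $a$. The chain rule and Pinsker's inequality give
$$\mathbb E[\omega_a\mid a^*=a]\le\mathbb E_0\omega_a+\sqrt{\mathbb E_0N_a\cdot\mathrm{kl}(q,q')/2}.$$
Average over $a$ and apply Jensen's inequality. The bound on $\mathrm{kl}$ is the usual $\chi^2$ bound. ∎

### Proof of Theorem 2(a)

**Step 1: A size at which further probes are expensive.** Let $s$ attain $\rho=\beta(s)\rho_s$. With $c_1=\min\{c_0/2,1/4\}$, put
$$\tau=\frac{c_1\rho_s}{M\beta(s)}\le c_1\min\Bigl\{\frac1M,\frac{\sqrt M}s\Bigr\}.$$
Let $s_0$ maximize $\beta(y)e^{\tau y}$ over integers $0\le y\le s+2M$.

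We have $\beta(s+M)\le\beta(s)e^{-\rho_s/\beta(s)}$ and $2\tau M<\rho_s/\beta(s)$. Hence $s_0<s+M$. It follows that $\beta(s_0)\ge\beta(s)e^{-\tau M}\ge\beta(s)/2$, so $s_0<I$. It also follows that
$$\beta(s_0-i+r)\le\beta(s_0)e^{\tau(i-r)}\qquad(0\le i\le s_0,\ 0\le r\le M).\tag{4}$$

**Step 2: The instance.** Take the instance of Theorem 1(b) with $|S_0|=s_0$, and call it the gadget. Write $F_g$ and $V_g$ for its welfare functions. If $s_0=0$, the gadget is empty and both equal one. Since $s_0<s+M$, the choice of $c_1$ gives
$$V_g(S)\le V_g(S_0)e^{-\tau|S_0\setminus S|}\qquad(S\subseteq S_0).\tag{5}$$

Call the other $n\ge M/2$ agents and all other arms *ordinary*. Rewards between the gadget and the ordinary part are zero. Put
$$\ell=\tau/4,\qquad\delta=\sqrt{\ell A/(128T)}.$$
Lemma 3 gives $\ell\ge c/(M+I)$, so $\delta\le\ell/2$.

Choose a uniformly random injection $j\mapsto a_j$ from ordinary agents to ordinary arms. The pairs $(j,a_j)$ have Bernoulli mean $\mu^*=1-\ell+\delta$. All other ordinary pairs have mean $1-\ell$. Probing $S_0$ and using the planted arms shows that
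$$\mathrm{OPT}\ge O:=\beta(s_0)V_g(S_0)(\mu^*)^n\ge c\beta(s).$$

**Step 3: Regret in one round.** Suppose round $t$ probes a set $S_t$ containing $r_t$ ordinary arms. Let $\bar r_t=\min\{r_t,M\}$.

If ordinary agent $j$ has mass $y_j$ on these arms, its utility is at most
$$1-\ell+\ell y_j+\delta\pi_{j,a_j}\le\mu^*\exp\bigl(2\ell y_j-\delta(1-\pi_{j,a_j})\bigr).$$
The assignment constraints give $\sum_jy_j\le\bar r_t$.

Let $Z_t=F_g(X^{S_t})/V_g(S_t\cap S_0)$. It has mean one given the past, the planted arms and $S_t$. By (4) and (5), the round earns at most
$$O\,Z_t\exp\Bigl(-\tfrac\tau2\bar r_t-\delta\sum_j(1-\pi_{j,a_j})\Bigr).$$
The exponent lies in $[-1,0]$, and $1-e^{-y}\ge y/2$ on $[0,1]$. So the regret, averaged over the injection, satisfies
$$\mathrm{Reg}\ge\frac{O\tau}4\sum_t\mathbb E\bar r_t+\frac{O\delta}2\sum_{t,j}\bigl(1-\mathbb E[Z_t\pi_{j,a_j,t}]\bigr).\tag{6}$$
Every term is non-negative.

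**Step 4: Few ordinary arms are probed.** We may assume $\mathrm{Reg}\le\sqrt{M\rho AT}$. We have $r_t\le\bar r_t(M+I)/M$ and $O\tau\ge c\rho/M$. By (6) and Lemma 3,
$$\mathbb E\sum_tr_t\le\frac{C(M+I)\,\mathrm{Reg}}\rho\le C(M+I)^{3/2}\sqrt{AT}\le T/4 .$$
Hence $\sum_tr_t>T$ with probability at most $1/4$.

**Step 5: The planted arms are not found.** Fix $j$ and $t$. Run the learner until it assigns agents in round $t$, but draw that round's probed gadget rewards from their law reweighted by $Z_t$. Output row $j$ of its assignment.

The reweighting does not use the planted arms, and it does not change the law of $r_1,\dots,r_t$. The output has expected weight $\mathbb E[Z_t\pi_{j,a_j,t}]$ on $a_j$. By Step 4, the procedure sees more than $2T$ ordinary rewards of agent $j$ with probability at most $1/4$.

Given the other planted arms, $a_j$ is uniform among $B\ge A-I-M\ge A/2\ge4$ arms. Also $\mathrm{kl}(1-\ell,\mu^*)\le4\delta^2/\ell$. Apply Lemma 6 conditionally on the other planted arms, and average:
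$$\mathbb E[Z_t\pi_{j,a_j,t}]\le\frac14+\frac14+\sqrt{\frac{8T\delta^2}{\ell A}}=\frac34 .$$
Now (6) gives
$$\mathrm{Reg}\ge O\delta nT/8\ge c\,\beta(s)M\sqrt{\tau AT}\ge c\sqrt{M\rho AT}.\qquad∎$$

### Proof of Theorem 2(b)

**Step 1: A scale.** Let $\eta=1/\lceil\log_2(I+1)\rceil$. By telescoping, some power of two $k\le I$ has $\beta(k-1)-\beta(2k-1)\ge\eta$. Put
$$\lambda=\frac{\ln(2/\eta)}k\le\frac1{\eta k},\qquad O=\max_s\beta(s)\bigl(1-e^{-\lambda(s+1)}\bigr).$$
Taking $s=k-1$ shows that $O\ge\beta(2k-1)+\eta/2$. So a maximizer $s^*$ has $s^*+1<2k$.

**Step 2: The instance.** Agents $2,\dots,M$ each have a private arm that pays $1$. Agent 1 has $2k$ blocks of $B=\lfloor(A-M)/(2k)\rfloor$ arms, with Bernoulli mean $q=1-e^{-\lambda}$. In each block $i$, one uniformly random arm $a_i$ instead has mean $q'=1-e^{-(1+\gamma)\lambda}$, where
$$\kappa=\eta^4/96,\qquad\gamma^2=\kappa^3\eta^2kB/(2T)\le1.$$
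All other rewards are zero. The hypotheses give $B\ge2/\kappa^2$ and $kB\ge A/8$. Moreover $q'-q\le\gamma\lambda e^{-\lambda}$, so
$$\mathrm{kl}(q,q')\le\frac{\gamma^2\lambda^2}{1-e^{-\lambda}}\le\gamma^2\lambda(1+\lambda)\le\frac{2\gamma^2}{\eta^2k}.$$

The benchmark can probe $s^*$ planted arms and fall back on another. With $y=\lambda(s^*+1)\le2\ln(2/\eta)$, this gives
$$\mathrm{OPT}\ge O+\beta(s^*)e^{-y}(1-e^{-\gamma y})\ge O+\gamma e^{-y}O\ge O+\gamma\eta^3/8 .$$

**Step 3: The learner's earnings.** If the learner probes $s$ arms, $u$ of them planted, they all fail for agent 1 with probability at least $e^{-\lambda(s+\gamma u)}$. Any mass that agent 1 puts on unprobed planted arms adds at most $\gamma\lambda$ per unit. So the round earns in expectation at most $O$, plus $\gamma\lambda$ times the expected number of planted arms observed for agent 1.

Let $\omega_a$ be the fraction of rounds in which $R_{1,a}$ is observed. Then
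$$\mathrm{Reg}\ge\gamma T\Bigl(\eta^3/8-\lambda\sum_i\mathbb E\,\omega_{a_i}\Bigr).\tag{7}$$

**Step 4: Information.** We may assume $\mathrm{Reg}\le\sqrt{AT}$. A round with at least $2k-1$ probes has regret at least $\eta/2$. So the expected number of observations for agent 1 is at most $2kT+2(I+1)\mathrm{Reg}/\eta\le4kT$.

By Markov's inequality, the probability that a block receives more than $2T/\kappa$ observations is at most $\kappa$, on average over the blocks. Apply Lemma 6 to each block, with $n=2T/\kappa$ and $b=2/\kappa$:
$$\frac1{2k}\sum_i\mathbb E\,\omega_{a_i}\le\kappa+\frac2{\kappa B}+\sqrt{\frac{2T\gamma^2}{\kappa\eta^2kB}}\le3\kappa .$$
By (7), $\mathrm{Reg}\ge\gamma T(\eta^3/8-6\kappa/\eta)=\gamma T\eta^3/16\ge c\eta^{10}\sqrt{AT}$. ∎

### Proof of Lemma 5

The successive probes of an arm are i.i.d., as are the successive observations of a pair. We prove the bounds for all fixed sample sizes at once, which covers the sizes chosen by the algorithm. The case $S=\emptyset$ is trivial, so assume $x:=x(S)\ge1/T$.

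**Step 1: A basic inequality.** Fix a function $f\in[-1,1]$ of some columns, each with at least $n$ samples. With probability at least $1-2e^{-y}$,
$$|\hat{\mathbb E}f-\mathbb Ef|\le\sqrt{2y\,\mathrm{Var}f/n}+y/n.\tag{8}$$
This is the averaging argument of Hoeffding (1963). Choose $n$ samples of each column at random without replacement, in random order, and average $f$ over the resulting $n$ i.i.d. matrices. Given the samples, this average has mean $\hat{\mathbb E}f$. By Jensen's inequality, Bernstein's moment generating function bound passes to $\hat{\mathbb E}f$.

For $f\in[0,1]$, inequality (8) implies
$$\hat{\mathbb E}f\le2\,\mathbb Ef+2y/n.\tag{9}$$

Put $y_0=2(I+M^2)L$. There are at most $(1+AL)^I\le e^{IL}$ choices of $S$ together with its sample sizes.

**Step 2: Part (i).** Audibert, Munos and Szepesvári (2009, Theorem 1) show that, for $N$ i.i.d. samples in $[0,1]$,
$$|\hat\mu-\mu|\le\sqrt{2\hat\sigma^2L/N}+3L/N$$
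with probability at least $1-3e^{-L}$. Applying (9) to $(R-\mu)^2$ gives $\hat\sigma^2\le2\sigma^2+2L/N$. Take a union bound over $j$, $a$ and $N$.

**Step 3: Part (iv).** The total assigned mass is at most $M$. So each agent can move all its unprobed mass to its $M$ best unprobed arms.

Form $U'$ by keeping only those entries of $U$, rounded up to multiples of $1/(MT)$. Then $0\le F(X^{S,U'})-F(X^{S,U})\le1/T$. There are at most $e^{M^2L}$ possible matrices $U'$. Apply (9) with $y=y_0$ to every non-negative function of the form $F(X^{S,U'})-F(X^S)$. By (i), the function we need is among them.

**Step 4: Linearization.** Partition $S$ into at most $L$ groups $G_1,G_2,\dots$ according to $n_a$. Let $D_i$ and $\hat D_i$ be the true and empirical product laws of group $i$, viewed as expectation operators. Write $F=F(X^S)$ and $f_G=\mathbb E[F\mid R_G]$. Replacing one group at a time gives
$$\hat{\mathbb E}F-\mathbb EF=\sum_i(\hat D_i-D_i)f_{G_i}+\sum_i(\hat D_i-D_i)\varphi_i,\qquad\varphi_i=(\hat D_{<i}-D_{<i})D_{>i}F .$$
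The function $\varphi_i$ takes values in $[-1,1]$ and is independent of the samples of $G_i$.

At each fixed argument, (8) shows that $\varphi_i^2>Cy_0x$ with probability at most $2e^{-2y_0}$. By Fubini's theorem and Markov's inequality, such arguments have $D_i$-measure at most $e^{-y_0}\le x$, except with probability $2e^{-y_0}$. Then $D_i\varphi_i^2\le Cy_0x$, and a second use of (8) gives $|(\hat D_i-D_i)\varphi_i|\le Cy_0x$.

After a union bound, for all $S$ and all sample sizes,
$$\Bigl|\hat{\mathbb E}F-\mathbb EF-\sum_i(\hat D_i-D_i)f_{G_i}\Bigr|\le C\Lambda x.\tag{10}$$

**Step 5: Part (ii).** For $S=S^*$, apply (8) to every $f_G$ with $G\subseteq S^*$ and every common sample size, using $y=L(1+|G|)$. The failure probabilities sum to at most $2Le^{-L}(1+e^{-L})^A\le C/T$. Cauchy–Schwarz over the groups bounds the sum in (10) by $2L\sqrt x+2Lx$ in absolute value.

**Step 6: Part (iii).** For general $S$, the function $f_G$ depends on all of $S$, and a union bound over $S$ would be too costly. We instead approximate $f_G$ by a mixture of functions with short descriptions.

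Fix a group $G$ with sample size $n$. Let $H$ be the set of heavy arms for $S$. Define $F_G$ by modifying the matrix as follows:

- keep the columns in $G\cup H$ intact;
- in all other columns, keep only active entries, rounded down to multiples of $1/(MT)$.

By Lemma 2, $F_G\le F$ and $\mathbb E(F-F_G)\le2/T$. By (9) with $y=y_0$, the remainder $\mathbb E[F-F_G\mid R_G]$ contributes at most $Cy_0x$ to this group's term in (10).

Let $\omega$ be the set of (agent, arm, value) triples of the nonzero entries kept outside $G\cup H$. It is independent of the columns in $G\cup H$, and $\mathbb E|\omega|\le2ML^2$. We have
$$\mathbb E[F_G\mid R_G]=\mathbb E_\omega f_\omega,\qquad f_\omega=\mathbb E[F_G\mid R_G,\omega].$$
The function $f_\omega$ is determined by the tuple $(G,H\cap S,H\setminus S,\omega)$, with no other reference to $S$.

Apply (8) to every such tuple and every sample size, with $y_\omega=L(1+|G|+|H|+|\omega|)$. The failure probabilities sum to at most
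$$2Le^{-L}(1+e^{-L})^{3A+M^2AT}\le C/T.$$
We have $\mathbb E_\omega y_\omega\le5L^3(|G|+M)$. Jensen's inequality and the Efron–Stein inequality give
$$\mathbb E_\omega\mathrm{Var}f_\omega\le\min\Bigl\{1,\ \sum_{a\in G}(v_a+2/T)\Bigr\},$$
because redrawing column $a$ raises $F_G$ by at most $(F(X')-F)_++(F-F_G)$.

Since $M\le T$, it follows that
$$(|G|+M)\,\mathbb E_\omega\mathrm{Var}f_\omega\le3\sum_{a\in G}(1+Mv_a).$$
Averaging (8) over $\omega$ with Cauchy–Schwarz gives
$$(\hat{\mathbb E}-\mathbb E)\,\mathbb E_\omega f_\omega\le C\sqrt{L^3\sum_{a\in G}\frac{1+Mv_a}n}+\frac{CL^3M|G|}n .$$
Summing over the groups and using (10) proves (iii). ∎

### Proof of Theorem 3

We may assume $T\ge(I+M^2)A$, since $\mathrm{Reg}\le T$. The warm start and the failure event of Lemma 5 cost at most $A+C$.

Fix a later round in which the bounds of Lemma 5 hold. Let $(S,\pi)$ be the algorithm's choice, and use the notation of Lemma 4. In Steps 1–3, expectations are over this round's rewards.

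**Step 1: Optimism.** Put
$$\Gamma=\mathbb E\bigl[F(X^{S,U})-\mathrm{NSW}(X^S,\pi)\bigr]\ \ge\ \mathbb E\bigl[F(X^{S,U})-F(X^S)\bigr].$$
By (i) and (ii), the index of $S^*$ is at least $\mathrm{OPT}$, and hence so is the index of $S$. Bounding the latter with (iii) and (iv) gives, for $x=x(S)$,
$$\varepsilon\lesssim\beta\Gamma+\sqrt{\sum_{a\in S}\frac{1+M\beta^2v_a}{n_a}}+(I+M^2)x.\tag{11}$$

**Step 2: Bounding $\Gamma$.** Let $e_j=\sum_{a\notin S}\pi_{j,a}(U_{j,a}-\mu_{j,a})$. All $u_j+e_j$ lie in $[0,1]$, so telescoping gives
$$\prod_j(u_j+e_j)-\prod_ju_j\le\sum_jw_je_j+\Bigl(\sum_je_j\Bigr)^2.$$
Define $z=\sum_j\sum_{a\notin S}\mathbb E\pi_{j,a}/N_{j,a}$. A subscript $\mathcal E$ restricts such a sum to arms in $\mathcal E$.

Since $\sigma^2\le1-\mu$, we have
$$\sum_jw_j\sum_{a\notin S}\pi_{j,a}\sigma_{j,a}^2\le\sum_jw_j(1-u_j)\le1 .$$
The last sum is the probability that exactly one of $M$ independent trials fails. Now use (i), and apply Cauchy–Schwarz separately outside and inside $\mathcal E$:
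$$\mathbb E\sum_jw_je_j\lesssim\sqrt{Yz}+\sqrt{z_{\mathcal E}}+z.$$
Also $(U_{j,a}-\mu_{j,a})^2\le CL/N_{j,a}$, so $\mathbb E(\sum_je_j)^2\lesssim Mz$.

**Step 3: Using low variance.** Let $\xi=Mx+z$ and $\xi_{\mathcal E}=Mx_{\mathcal E}+z_{\mathcal E}$. Insert Step 2 and Lemma 4 into (11), using $v_a\le1$ on $\mathcal E$:
$$\varepsilon\lesssim\sqrt x+\sqrt{(\rho+\varepsilon)\xi}+\sqrt{\xi_{\mathcal E}}+(I+M^2)x+Mz .$$
For any $K$, we have $K\sqrt{\varepsilon\xi}\le\varepsilon/2+K^2\xi/2$. This removes $\varepsilon$ from the right side:
$$\varepsilon\lesssim\sqrt x+\sqrt{\rho\xi}+\sqrt{\xi_{\mathcal E}}+(I+M^2)x+Mz.\tag{12}$$

**Step 4: Summing over rounds.** Each $n_a$ is at least half the number of past probes of $a$. For $a\notin S$, the quantity $\mathbb E\pi_{j,a}$ is the conditional probability that $N_{j,a}$ increases in this round. Harmonic sums therefore give
$$\sum_tx_t\lesssim A,\qquad\mathbb E\sum_tz_t\lesssim MA,\qquad\mathbb E\sum_t\xi_{\mathcal E,t}\lesssim M|\mathcal E| .$$
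Sum (12) over rounds and apply Cauchy–Schwarz:
$$\mathrm{Reg}\lesssim\sqrt{AT}+\sqrt{M\rho AT}+\sqrt{M|\mathcal E|T}+(I+M^2)A .$$
Finally, $|\mathcal E|\lesssim\min\{A,\ M(I+M^2)\}$ by Lemma 4. ∎
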